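# Optimal Estimation of Quantile Sensitivities from Event Logs of Scale-Invariant Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quantile sensitivities describe how the percentiles of a delay respond to the parameters of a system. The kernel estimator of Liu and Hong [2] needs no knowledge of the input distributions, but its rate is $n^{-2/5}$. We determine when this rate is unavoidable, for scale parameters of terminating and regenerative discrete-event systems whose logic does not depend on the unit of time. The clock densities are unknown. We assume that they are positive, bounded and twice continuously differentiable, that certain exponential moments are finite, and that the delay has a positive density at the quantile. Our estimator uses only a log of the clock readings and delays in $n$ cycles. It needs no model, no pathwise derivative and no continuity of the sample paths. If no delay consists of a single clock reading, it is asymptotically normal at the rate $n^{-1/2}$. Otherwise, apart from an explicit degenerate case, its rate is $n^{-2/5}$, which is locally minimax even among estimators that are given the model. In the first case, when the clocks are the only source of randomness, a refinement attains the efficiency bound for estimators that are given the model.

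**Keywords:** quantile; sensitivity analysis; discrete-event system; regenerative simulation; semiparametric efficiency

## 1. INTRODUCTION

Service targets are commonly stated as quantiles of a delay, such as the waiting time of a patient or the duration of a project. To decide which activity to speed up, a manager needs the derivative of that quantile with respect to the time scale of each activity. Often the distributions of the activity times are unknown, and the main evidence is a record of the system in operation.

Hong [1] expressed a quantile sensitivity as a conditional expectation of the pathwise derivative and gave a batching estimator with rate $n^{-1/3}$. Liu and Hong [2] reached $n^{-2/5}$ by kernel smoothing, for both terminating and steady-state simulations. They attributed the remaining gap to $n^{-1/2}$ to the conditioning on an event of probability zero. Jiang and Fu [3] studied dependent output further. Conditional Monte Carlo (Fu et al. [4]) and generalized likelihood ratios attain $n^{-1/2}$ (see Peng et al. [5]), but they require the input distributions and an analysis of the model. For a black-box simulator, Cao et al. [6] obtain rates approaching $n^{-1/3}$ by finite differences.

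In this article, we ask whether the slow rate is the price of not knowing the input distributions. We answer the question for scale parameters of discrete-event systems that have no built-in time constant, under Assumptions 1–4 below. The logic of the system may be unknown and discontinuous. There are three results.

1. An estimator computed from a log of inputs and outputs is asymptotically normal at the rate $n^{-1/2}$, provided that no output is a single clock reading. This condition depends on neither the clock distributions nor the quantile level.
2. When the condition fails, the same estimator converges at the rate $n^{-2/5}$. Outside a degenerate case this rate is locally minimax, even for estimators that know the logic and see every pathwise derivative.
3. When the condition holds and all randomness is logged, a refined estimator is as efficient as any regular estimator that knows the logic.

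For the sojourn time in the queueing example of [2], the rate $n^{-2/5}$ is therefore optimal when the service density is known only to have two derivatives. For the waiting time in the same queue, $n^{-1/2}$ is attainable.

Several ingredients are known. Our starting formula combines regenerative likelihood ratios (Reiman and Weiss [7], Glynn [8]) with a change of scale, as in the push-out method of Rubinstein [9]. We estimate its terms as average derivatives, using the influence function of Newey and Stoker [10] and cross-fitting (Chernozhukov et al. [11]). The econometric counterpart of a quantile sensitivity is an average derivative divided by a density (Firpo et al. [12]), and estimating that density ordinarily slows the rate. Kato and Sasaki [13] recently obtained a root-$n$ estimator of this quantity in a regression setting.

The closest precedent for our condition is the finding of Frees [14] that the density of a *known* function of several independent observations may be estimable at the rate $n^{-1/2}$. See also Giné and Mason [15] and, for linear time series, Schick and Wefelmeyer [16]. In our problem the function is unknown, is merely measurable, and has an unbounded number of arguments. The main new step is Lemma 2, which shows that the average effect of one clock has at most one jump, however irregular the logic is.

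Section 2 gives the model and the estimator. Section 3 establishes its limit distribution, and Section 4 its optimality. Section 5 contains examples and Section 6 concludes. One technical proof is deferred to the Appendix.

## 2. BACKGROUND

A *cycle* is one replication of a terminating simulation or one regenerative cycle of a steady-state simulation. During a cycle the system sets clocks with positive readings $X_1,\dots,X_T$ and types $c_1,\dots,c_T\in\{1,\dots,d\}$. Typical types are interarrival times and service times at a given station. A random element $R$ collects any other randomness, such as routing.

Let $\mathcal F_j=\sigma(R,X_1,\dots,X_j)$. The event $\{j\le T\}$ and the type $c_j$ are determined by $\mathcal F_{j-1}$. Given $\mathcal F_{j-1}$, the log-reading $U_j=\log X_j$ has density $p_{c_j}$. The cycle produces $\mathcal F_T$-measurable outputs $L_1,\dots,L_M\ge0$, where $M\le T$ and $E[M]>0$. We call the measurable maps that produce $T$, the types and the outputs the *logic*. The output distribution is

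$$F(x)=\frac{1}{E[M]}\,E\sum_{i=1}^M1\{L_i\le x\}.$$

In a terminating simulation $M=1$. In a regenerative simulation $F$ is the steady-state distribution.

Let $q_\alpha(\theta)$ be the $\alpha$-quantile of $F$ when the type-1 readings are multiplied by $\theta$. We write $q=q_\alpha(1)$ and wish to estimate $V=q_\alpha'(1)$. The data are a *log* of $n$ independent cycles, which lists the types and readings of all clocks in order, and the outputs. The logic, the densities and $R$ are not observed.

**ASSUMPTION 1:** Multiplying all readings by the same positive constant multiplies every output by that constant and leaves $T$, $M$ and the types unchanged.

**ASSUMPTION 2:** Put $\tau_0=0$. For each $j\le T$ there is an $\mathcal F_{j-1}$-measurable index $s_j<j$ such that clock $j$ starts at time $\tau_{s_j}$ and is due at time $\tau_j=\tau_{s_j}+X_j$. Every output is a difference of two of the times $\tau_0,\dots,\tau_T$.

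**ASSUMPTION 3:** Each $p_c$ is positive and twice continuously differentiable, and the density $p_c(\log x)/x$ of the readings is bounded. Let $\psi_c=-p_c'/p_c$ and

$$\Lambda_c(u)=1+|u|+\sup_{|u'-u|\le1}\big(|\psi_c(u')|+|\psi_c'(u')|\big).$$

For some $r>0$, $E[e^{rT}]<\infty$ and $\int e^{r\Lambda_c}p_c<\infty$ for all $c$.

**ASSUMPTION 4:** The quantile satisfies $q>0$ and $F'(q)>0$.

**REMARK 1:** Assumptions 1 and 2 hold for delays in generalized semi-Markov processes with unit speeds. They exclude fixed durations and time thresholds. The conditions on $p_c$ hold for lognormal readings, and for gamma and Weibull readings with shape at least one. The existence of $F'(q)$ is part of Lemma 1.

We write $\sum_{j\in c}$ for the sum over the type-$c$ clocks of a cycle, and $m_c$ for their expected number, which we take to be positive. Let $y=\log q$ and

$$Y(z)=\sum_{i=1}^M\big(1\{L_i\le e^z\}-\alpha\big),\qquad S_c=\sum_{j\in c}\psi_c(U_j),\qquad \eta_c(z)=E[Y(z)S_c].$$

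We abbreviate $Y=Y(y)$, $\eta_c=\eta_c(y)$ and $\eta=\sum_c\eta_c$. For $v\in\mathbb R^d$, define

$$W_v=\prod_{j\le T}\frac{p_{c_j}(U_j-v_{c_j})}{p_{c_j}(U_j)},\qquad A=\sum_{j\le T}\Lambda_{c_j}(U_j)\ \ge T .$$

For a scalar $t$, $W_t$ means $W_{(t,\dots,t)}$. In proofs we extend each cycle beyond $T$ by dummy type-1 clocks that start at time 0. The letter $C$ denotes a constant that may change from line to line.

**LEMMA 1:** Suppose that Assumptions 1 and 3 hold. Then $A$ has a finite exponential moment, each $\eta_c(\cdot)$ is continuously differentiable, and so is $F$ on $(0,\infty)$. If Assumption 4 also holds, then

$$\eta=-qF'(q)E[M]<0\qquad\text{and}\qquad V=q\,\eta_1/\eta. \tag{1}$$

PROOF: Let $\rho(r)=\max_c\int e^{r\Lambda_c}p_c$, which tends to 1 as $r\downarrow0$. By the Cauchy–Schwarz inequality and successive conditioning,

$$E[e^{rA}]\le\sum_k\Pr\{T=k\}^{1/2}\rho(2r)^{k/2},$$

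which is finite for small $r$.

For $|v|_\infty\le1$, $W_v$ and its first two derivatives in $v$ are bounded by $2A^2e^{|v|_\infty A}$. The same bound on the partial products shows that $T$ remains finite when the log-readings are shifted by a small $v$. Hence $W_v$ is the likelihood ratio of the shifted cycle. By dominated convergence, $H(z,v)=E[Y(z)W_v]$ is twice continuously differentiable in $v$ near 0, with $\partial_{v_c}H(z,0)=\eta_c(z)$.

Assumption 1 gives $H(z+t,v)=H(z,v-(t,\dots,t))$. Thus $H$ is twice continuously differentiable in $(z,v)$, and $\partial_zH=-\sum_c\partial_{v_c}H$. Since $H(z,0)=E[M](F(e^z)-\alpha)$, the assertions about $F$ and $\eta$ follow. The log-quantile of the shifted system solves $H(z,v)=0$, so the implicit function theorem gives $V$. □

Equation (1) contains no output density, but it does contain the unknown scores $\psi_c$. To correct for the error in estimating them, we also estimate the regression of $Y$ on one reading.

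Let $K$ be a continuously differentiable symmetric density supported in $[-1,1]$, and let $K_h(u)=K(u/h)/h$. Put

$$h=n^{-1/5},\qquad \delta=n^{-5/16},\qquad b=n^{-1/3},\qquad \ell=\log^2n .$$

An $h$-bin is an interval $[kh,(k+1)h)$ with $k$ an integer, and $b$-bins are defined likewise. Let $N_j$ be the number of outputs of a cycle that equal $X_j$. In Steps 1 and 2, every ratio and average is truncated to $[-\ell,\ell]$, and is set to 0 if its denominator vanishes. Divide the cycles into three equal parts.

*Step 1.* From the first part, compute the $\alpha$-quantile $\hat q$ of the pooled outputs, and let $\hat y=\log\hat q$. Let $n_c(I)$ count the type-$c$ log-readings in $I$. On each $h$-bin $I$, set

$$\hat\psi_c=\frac{n_c(I)-n_c(I+h)}{h\,n_c(I)} .$$

Let $\hat\lambda_c$ be the average of $N_j$ over the type-$c$ clocks with $U_j$ in the $b$-bin that contains $\hat y$.

*Step 2.* For a type-$c$ clock $j$, put $Y_j^*=Y(\hat y)-\hat\lambda_c1\{U_j\le\hat y\}$. On each $b$-bin, let $\tilde\nu_c$ be the average of $Y_j^*$ over the type-$c$ clocks of the second part with $U_j$ in that bin. Set $\hat\nu_c=K_\delta*\tilde\nu_c$.

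*Step 3.* Let $\hat\eta_c$ be the average over the cycles of the third part of

$$\hat Z_c=\sum_{j\in c}\Big\{\hat\nu_c'(U_j)+\big[Y_j^*-\hat\nu_c(U_j)\big]\hat\psi_c(U_j)-\hat\lambda_cK_h(U_j-\hat y)\Big\}, \tag{2}$$

and let $\hat V=\hat q\,\hat\eta_1/\sum_c\hat\eta_c$.

Our estimator $\bar V_n$ is the mean of $\hat V$ over the three cyclic assignments of the parts to the steps. It requires no further simulation.

## 3. TERMINATING AND STEADY-STATE SIMULATION

Because cycles are independent, one analysis covers both kinds of simulation. We use the law $P_c$ of a cycle with one *tagged* type-$c$ clock, defined by

$$E_c[\Phi]=\frac1{m_c}E\sum_{j\in c}\Phi_j .$$

We drop the subscript $j$ for the tagged clock. Under $P_c$, $U$ has density $p_c$, and $A$ still has an exponential moment.

The norm of $L^2(p_c)$ is written $\|\cdot\|$. If $\int gp_c=\int\tilde gp_{c'}=0$, orthogonality of martingale differences gives

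$$E\Big[\sum_{j\in c}g(U_j)\sum_{j\in c'}\tilde g(U_j)\Big]=1\{c=c'\}\,m_c\int g\tilde g\,p_c. \tag{3}$$

Consequently $E[(\sum_{j\in c}g(U_j))^2]\le C\|g\|^2$ for every $g$, centered or not.

### 3.1. The Effect of a Single Clock

Call type $c$ *exposed* if, with positive probability, some output equals a type-$c$ reading. Since all densities are positive, this property does not depend on them. Define

$$\mu_c(u)=E_c[Y\mid U=u],\qquad a_c(u)=E_c[N\mid U=u].$$

Both are bounded in absolute value by $E_c[T\mid U=u]$, so they have exponential moments under $p_c$.

Let $\mathcal H_c$ be the set of locally absolutely continuous functions $g$ with $\|g\|+\|g'\|<\infty$. For $g\in L^4(p_c)$, the Riesz representation theorem and the identity $(gp_c)'=(g'-g\psi_c)p_c$ show that $g\in\mathcal H_c$ if and only if

$$\Big|\int g\varphi'p_c\Big|\le C\|\varphi\|\quad\text{for all smooth }\varphi\text{ with compact support}. \tag{4}$$

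Changing one reading can reorder the events of a cycle arbitrarily often. The next lemma shows that only one discontinuity survives averaging.

**LEMMA 2:** Suppose that Assumptions 1–4 hold. Then $a_c$ has a continuously differentiable version, which is positive everywhere if type $c$ is exposed and vanishes otherwise. With $\lambda_c=a_c(y)$, the function

$$\nu_c(u)=\mu_c(u)-\lambda_c1\{u\le y\}$$

belongs to $\mathcal H_c$.

PROOF: We first record a scaling identity. For a function $\Phi$ of the tagged cycle, let $\Phi^t$ be its value after every log-reading is decreased by $t$. By Assumption 1, for small $|t|$,

$$E_c[\Phi]=E_c[W_t\Phi^t]. \tag{5}$$

Fix a small $\varepsilon>0$ and a smooth density $\chi$ that is supported in $(-\varepsilon,\varepsilon)$ and positive at 0. Apply Eq. (5) to $N\varphi(U)$ and integrate against $\chi(t)\,dt$. Since $N$ is unchanged by scaling, this gives

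$$a_c(u)p_c(u)=E_c\big[N\chi(U-u)W_{U-u}\big].$$

The right side is continuously differentiable by dominated convergence. If $P_c\{N>0,\,U\in I\}>0$ for an interval $I$, the same is true for every translate of $I$, because all shifts of the law are equivalent on each event $\{T=k\}$. The first assertion follows.

Next we show that, for every integer $J\ge1$ and measurable $g\ge0$,

$$E_c\Big[1\{T\le J\}\sum_{i:\,L_i\notin\{0,X\}}g(U,L_i)\Big]\le CJ^4\iint g(u,x)p_c(u)\,du\,dx. \tag{6}$$

For $0\le k'<k\le J$, let $\Delta_{kk'}=\tau_k-\tau_{k'}$. This is $X_k$ plus an $\mathcal F_{k-1}$-measurable variable, so its conditional density given $\mathcal F_{k-1}$ is at most $C$. Fix $j\le J$. By Assumption 2, an output other than 0 and $X_j$ equals one of the $O(J^2)$ variables

$$\pm\Delta_{kk'}\ \ (k\ne j),\qquad\qquad \pm X_j\pm\Delta_{kk'}\ \ (k<j).$$

The second form arises from $\tau_j-\tau_{k'}=X_j+\tau_{s_j}-\tau_{k'}$ with $k'\ne s_j$. Each such variable $\zeta$ satisfies

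$$E\big[1\{j\le T,\,c_j=c\}\,g(U_j,\zeta)\big]\le C\iint g\,p_c\,du\,dx .$$

Indeed, when $k>j$ we integrate over $X_k$ and then over $U_j$. When $k<j$ we integrate over $U_j$, discard the indicator, and then integrate over $X_k$. Summing over $j$, over $\zeta$ and over the at most $J$ outputs proves Eq. (6).

Now put $Y^0(z)=Y(z)-N1\{U\le z\}$. This step function is bounded by $T$, and it has a unit jump at $\log L_i$ for each output $L_i\notin\{0,X\}$. Let $t_i=\log L_i-y$ for these outputs. By Eq. (5) and integration by parts in $t$,

$$\begin{aligned}E_c[Y^0(y)\varphi'(U)]&=E_c\int\chi(t)W_tY^0(y+t)\varphi'(U-t)\,dt\\&=E_c\int\partial_t(\chi(t)W_t)\,Y^0(y+t)\varphi(U-t)\,dt+E_c\sum_i\chi(t_i)W_{t_i}\varphi(U-t_i).\end{aligned}\tag{7}$$

We have $|\partial_t(\chi W_t)|\le CAW_t1\{|t|\le\varepsilon\}$ and $E_c[W_t\varphi(U-t)^2]=\|\varphi\|^2$. The Cauchy–Schwarz inequality therefore bounds the first term by $C\|\varphi\|$.

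For the second term, let $\rho_i=p_c(U-t_i)/p_c(U)$. This is one of the factors of $W_{t_i}$, so $W_{t_i}^2/\rho_i\le e^{2\varepsilon A}$ when $|t_i|\le\varepsilon$. Let $B_J=\{J-1<A\le J\}$, on which $T\le J$. Equation (6) gives

$$E_c\Big[1_{B_J}\sum_i\chi(t_i)\rho_i\,\varphi(U-t_i)^2\Big]\le CJ^4\|\varphi\|^2 .$$

Applying the Cauchy–Schwarz inequality on each $B_J$ bounds the second term of Eq. (7) by

$$C\|\varphi\|\sum_JJ^2\big(Je^{2\varepsilon J}P_c(B_J)\big)^{1/2}.$$

The series converges for small $\varepsilon$. By Eq. (4), $\mu^0(u)=E_c[Y^0(y)\mid U=u]$ belongs to $\mathcal H_c$.

The same argument with $N$ in place of $Y^0$ produces no jump term and gives $a_c\in\mathcal H_c$. Finally,

$$\nu_c(u)=\mu^0(u)+\big(a_c(u)-a_c(y)\big)1\{u\le y\},$$

and both terms belong to $\mathcal H_c$. □

### 3.2. Asymptotic Normality

The following lemma, proved in the Appendix, gives the accuracy of Steps 1 and 2. The symbols $\tilde O$ and $\tilde O_P$ hide powers of $\log n$. Expectations of estimated functions are taken over a new cycle, with the estimates held fixed. Let $\nu_c^*(u)=E_c[Y^*\mid U=u]$.

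**LEMMA 3:** Suppose that Assumptions 1–4 hold. Then $\hat y-y=\bar Y/\eta+o_P(n^{-1/2})$, where $\bar Y$ is the mean of $Y$ over the first part. Moreover,

$$\|\hat\psi_c-\psi_c\|=\tilde O_P(h),\qquad|\hat\lambda_c-\lambda_c|+\|\nu_c^*-\nu_c\|=\tilde O_P(b),$$

$$\|\hat\nu_c-\nu_c\|=O_P(\delta),\qquad\|\hat\nu_c'-\nu_c'\|=o_P(1).$$

To state the main result, define

$$w_c=1\{c=1\}-V/q,\qquad \pi_c=m_c\lambda_cp_c(y)/|\eta| .$$

By Eq. (1), $\pi_c$ is the fraction of the output density at $q$ that comes from outputs equal to a type-$c$ reading. It is positive exactly when type $c$ is exposed. The weights $w_c$ are all nonzero unless the elasticity $V/q$ is 0 or 1. Let

$$Z_c=\sum_{j\in c}\Big\{\nu_c'(U_j)+[Y-\mu_c(U_j)]\psi_c(U_j)-\lambda_cK_h(U_j-y)\Big\},$$

$$\xi=\frac q\eta\sum_cw_cZ_c+\gamma Y,\qquad \gamma=\frac1\eta\Big(V+\frac q\eta\sum_cw_c\eta_c'(y)\Big).$$

**THEOREM 1:** Suppose that Assumptions 1–4 hold, and let $\xi_k$ be the value of $\xi$ in cycle $k$. Then

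$$\bar V_n-V=\frac1n\sum_{k=1}^n\xi_k+o_P(n^{-1/2}). \tag{8}$$

(a) If $w_c\pi_c=0$ for all $c$, and in particular if no type is exposed, then $\xi$ does not depend on $n$ and

$$\sqrt n\,(\bar V_n-V)\Rightarrow N(0,E[\xi^2]).$$

(b) Otherwise, $n^{2/5}(\bar V_n-V)\Rightarrow N(\mu_\infty,\sigma_\infty^2)$, where

$$\mu_\infty=\frac q2\int t^2K(t)\,dt\sum_cw_c\pi_c\frac{p_c''(y)}{p_c(y)},\qquad\sigma_\infty^2=q^2\int K^2(t)\,dt\sum_c\frac{w_c^2\pi_c^2}{m_cp_c(y)}>0 .$$

PROOF: Fix a type $c$, omit it from most subscripts, and condition on the first two parts. We compare $\hat Z_c$ with $Z_c$, first in mean and then in mean square.

Let $B=K_h*p-p$. Near $y$ we have $B=O(h^2)$ and $B'=O(h)$. Integration by parts gives $\int g'p=\int g\psi p$ for $g=\nu$ and $g=\hat\nu$, and $\int_{-\infty}^z\psi p=-p(z)$. Therefore

$$E[Z_c]=\eta_c-m_c\lambda B(y),$$

$$E[\hat Z_c]=\eta_c(\hat y)-m_c\hat\lambda B(\hat y)-m_c\int(\hat\nu-\nu^*)(\hat\psi-\psi)\,p .$$

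By Lemma 3, the last integral is $\tilde O_P(\delta h)=\tilde O_P(n^{-41/80})$. Also $\hat\lambda B(\hat y)-\lambda B(y)=\tilde O_P(bh^2+hn^{-1/2})$. Hence

$$E[\hat Z_c-Z_c]=\eta_c'(y)(\hat y-y)+o_P(n^{-1/2}). \tag{9}$$

Next write $\hat Z_c-Z_c=\sum_{j\in c}\{g(U_j)+G_j\}$, where

$$g=\hat\nu'-\nu'-\hat\lambda K_h(\cdot-\hat y)+\lambda K_h(\cdot-y),$$

$$G=(Y-\mu)(\hat\psi-\psi)+(Y^*-\hat\nu-Y+\mu)\hat\psi .$$

Lemma 3 gives $\|g\|\le o_P(1)+\tilde O_P(bh^{-1/2}+n^{-1/2}h^{-3/2})=o_P(1)$. Since $Y(z)$ is monotone and has a differentiable mean, for $z$ near $y$,

$$E\big[T|Y(z)-Y|\big]\le\big(E[T^3]\,E|Y(z)-Y|\big)^{1/2}\le C|z-y|^{1/2}. \tag{10}$$

Together with Lemma 3, this yields $E_c|G|=\tilde O_P(h)$. Because of the truncation at $\ell$, every moment of $G$ is $\tilde O(1)$. Thus

$$E\Big[\Big(\sum_{j\in c}G_j\Big)^2\Big]\le m_cE_c[TG^2]\le m_c\big(E_c|G|\;E_c[T^2|G|^3]\big)^{1/2}=o_P(1).$$

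By Eq. (3), $E[(\hat Z_c-Z_c)^2]=o_P(1)$. Chebyshev's inequality and Eq. (9) now give

$$\hat\eta_c=\bar Z_c+\eta_c'(y)(\hat y-y)+o_P(n^{-1/2}),$$

where $\bar Z_c$ is the mean over the third part. In particular, $\hat\eta_c-\eta_c=O_P(n^{-2/5})$. Since $\sum_cw_c\eta_c=0$, Taylor's formula gives

$$\hat V-V=\frac q\eta\sum_cw_c\hat\eta_c+V(\hat y-y)+O_P(n^{-4/5}).$$

Substituting the expansion of $\hat y$ and averaging over the three assignments proves Eq. (8).

In case (a), the kernel terms drop out of $\xi$, which then has mean zero and finite variance. The central limit theorem applies.

In case (b), $E[\xi]=h^2\mu_\infty+o(h^2)$ by the formula for $E[Z_c]$. Up to a term of bounded variance, $\xi$ equals

$$q\sum_c\frac{w_c\pi_c}{m_cp_c(y)}\sum_{j\in c}\big\{K_h(U_j-y)-(K_h*p_c)(y)\big\}.$$

By Eq. (3), this variable has variance $(\sigma_\infty^2+o(1))/h$. It is bounded by $CT/h$, and $n(nh)^{-3/2}\to0$, so Lyapunov's condition holds. □

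**REMARK 2:** The same estimator serves both cases, so the user need not know which one applies. In case (a), if $E[\xi^2]>0$, computing it on a fixed number of disjoint batches gives an asymptotically valid Student confidence interval. In case (b), the only slow term is an ordinary kernel estimate of the exposed clock densities at one point.

## 4. OPTIMALITY

We now compare $\bar V_n$ with estimators that have more information. An *informed* estimator knows the logic and the law of $R$, and it observes $R$ as well as the log. It can therefore compute any pathwise derivative and rerun the model on any inputs. Only the clock densities are unknown to it.

### 4.1. Rate of Convergence

Let $\mathcal N_\varepsilon$ be the set of models with the given logic and densities $p_c(1+\varphi_c)$. Here each $\varphi_c$ is smooth with compact support, $\int\varphi_cp_c=0$, and $\varphi_c,\varphi_c',\varphi_c''$ are bounded in absolute value by $\varepsilon$.

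**THEOREM 2:** Suppose that Assumptions 1–4 hold and that $\varepsilon>0$ is sufficiently small. Uniformly over $\mathcal N_\varepsilon$, the error of $\bar V_n$ is $O_P(n^{-2/5})$, and it is $O_P(n^{-1/2})$ if no type is exposed. If $w_c\pi_c\ne0$ for some $c$, then there is $\kappa>0$ such that every sequence of informed estimators $V_n$ satisfies

$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal N_\varepsilon}P\big\{|V_n-V(P)|\ge\kappa n^{-2/5}\big\}\ge\frac14 .$$

PROOF: The likelihood ratio of a perturbed cycle is $Q=\prod_{j\le T}(1+\varphi_{c_j}(U_j))\le e^{\varepsilon T}$. Its partial products form a martingale, so

$$E[(Q-1)^2]\le E[Te^{2\varepsilon T}]\max_c\|\varphi_c\|^2. \tag{11}$$

In the perturbed model, $\eta_c(z)$ becomes

$$\eta_c^\varphi(z)=E[Y(z)QS_c]-E\Big[Y(z)Q\sum_{j\in c}\frac{\varphi_c'(U_j)}{1+\varphi_c(U_j)}\Big]. \tag{12}$$

Thus $y$, the $\eta_c$ and the $\Lambda_c$ change by $O(\varepsilon)$, and Assumptions 3 and 4 hold on $\mathcal N_\varepsilon$ with common constants.

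The quantitative bounds in the proofs of Lemmas 2 and 3 and Theorem 1 depend only on these constants. In place of the qualitative limits, those proofs give uniformly that $\|\hat\nu_c'\|=O_P(1)$, that $\hat y-y=O_P(n^{-1/2})$, and that $\eta_c(\cdot)$ is Lipschitz near $y$. Hence $\hat Z_c$ has conditional bias $O_P(h^2)$ and conditional variance $O_P(1/h)$. If no type is exposed, then $\hat\lambda_c=\lambda_c=0$, and these orders become $O_P(n^{-1/2})$ and $O_P(1)$. This proves the upper bounds.

For the lower bound, perturb only a type $c$ with $w_c\pi_c\ne0$. Take a smooth $g\ge0$ supported in $[-1,1]$ with $g(0)=1$, and set

$$\varphi_c(u)=\varepsilon'h^2\Big[g\Big(\frac{u-y}h\Big)-r_h\,g\Big(\frac{u-y}h-2\Big)\Big],$$

where $r_h\to1$ is chosen to make $\int\varphi_cp_c=0$. For small $\varepsilon'$ this model belongs to $\mathcal N_\varepsilon$, and $\|\varphi_c\|^2\le C\varepsilon'^2h^5=C\varepsilon'^2/n$. By Eq. (11), we may choose $\varepsilon'$ so that the two laws of $n$ complete cycles are within total variation distance $1/2$.

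Equation (11) also shows that the perturbed log-quantile is $y+O(h^{5/2})$. Evaluate Eq. (12) at that point. For every type, the first term differs from its unperturbed value by $O(h^{5/2})$. In the second term, $\varphi_c'=O(h)$. Replacing $Q/(1+\varphi_c)$ by 1 costs $O(h^3)$, and replacing $Y(z)$ by $Y$ costs $O(h^{9/4})$ by Eq. (10). What remains is

$$m_c\int\mu_c\varphi_c'p_c=m_c\lambda_c\int_{-\infty}^y\varphi_c'p_c+O(\|\varphi_c\|)=m_c\lambda_cp_c(y)\,\varepsilon'h^2+o(h^2),$$

by Lemma 2 and Eq. (4). By Eq. (1), the two sensitivities differ by $qw_c\pi_c\varepsilon'n^{-2/5}(1+o(1))$.

Take $\kappa=q|w_c|\pi_c\varepsilon'/3$. For large $n$, no estimate is within $\kappa n^{-2/5}$ of both values. The two error probabilities therefore sum to at least $1/2$. □

### 4.2. Asymptotic Efficiency

For centered, smooth, compactly supported $\varphi_c$, consider the models $p_c(1+t\varphi_c)$. They are differentiable in quadratic mean at $t=0$, with score $S_\varphi=\sum_{j\le T}\varphi_{c_j}(U_j)$. As in Lemma 1, the function

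$$E\Big[Y(z)W_v\prod_{j\le T}\big\{1+t\varphi_{c_j}(U_j-v_{c_j})\big\}\Big]$$

is twice continuously differentiable in $(t,z,v)$. The log-quantile thus has $t$-derivative $E[YS_\varphi]/\eta$. At a fixed level, $\eta_c$ has $t$-derivative $E[YS_cS_\varphi]-m_c\int\mu_c\varphi_c'p_c$. Differentiating Eq. (1) gives

$$\frac{dV}{dt}\Big|_{t=0}=E\Big[\Big(\gamma Y+\frac q\eta\sum_cw_cYS_c\Big)S_\varphi\Big]-\frac q\eta\sum_cw_cm_c\int\mu_c\varphi_c'p_c. \tag{13}$$

If no type is exposed, then $\mu_c\in\mathcal H_c$. Integration by parts and Eq. (3) show that the right side of Eq. (13) equals $E[\xi S_\varphi]$.

Let $\Pi$ be the orthogonal projection onto the closed span of the scores. By Eq. (3), that span consists of the variables $S_\varphi$ with centered $\varphi_c\in L^2(p_c)$. An estimator is *regular* if its $\sqrt n$-scaled error has the same limit law along all these models with $t=n^{-1/2}$. By the convolution theorem (van der Vaart [17], Theorem 25.20), the limit law of any regular informed estimator is the convolution of $N(0,E[(\Pi\xi)^2])$ with another law.

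The next theorem attains this bound from the log alone. Its proof uses the familiar device of regressing on a growing family of control variates.

**THEOREM 3:** Suppose that Assumptions 1–4 hold, that no type is exposed, and that $R$ is constant. There is an estimator $\tilde V_n$, defined from the log without reference to the logic or the densities, such that

$$\tilde V_n-V=\frac1n\sum_{k=1}^n(\Pi\xi)_k+o_P(n^{-1/2}).$$

In particular, it is asymptotically efficient among informed estimators.

PROOF: Choose an index $j$, a type $c$, a rational box $D\subset\mathbb R^{j-1}$ and a rational interval $I$. Put $G=1\{j\le T,\ c_j=c,\ (U_1,\dots,U_{j-1})\in D\}$ and $g=1_I-\int_Ip_c$, and define

$$\zeta=G\,g(U_j)-\frac{E[G]}{m_c}\sum_{i\in c}g(U_i).$$

By orthogonality of martingale differences, the subtracted term is $\Pi(Gg(U_j))$. Every centered square-integrable function of a cycle is the sum of its martingale differences. On $\{j\le T,\,c_j=c\}$, the reading $U_j$ is independent of the past. Hence the variables $Gg(U_j)$ span a dense subspace of these functions. If $\zeta_1,\zeta_2,\dots$ is a fixed enumeration of the choices, then $\xi-\Pi\xi$ lies in their closed span.

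Let $\hat C$ be the sample mean of $Gg(U_j)$, with $\int_Ip_c$ replaced by the observed fraction of type-$c$ log-readings in $I$. Writing bars for sample means and $\bar m_c$ for the mean number of type-$c$ clocks, we have

$$\hat C-\bar\zeta=-\Big(\frac{\bar G}{\bar m_c}-\frac{E[G]}{m_c}\Big)\,\overline{\sum_{i\in c}g(U_i)}. \tag{14}$$

Over the first $J=\lfloor\log n\rfloor$ choices, the largest of these differences is $\tilde O_P(1/n)$.

Set aside two pilot samples of $n_0=\lfloor\sqrt n\rfloor$ cycles each. Run Steps 1–3 on the first, with $n_0$ in place of $n$. Estimate $\eta_c'(y)$ by the mean over its third part of

$$t^{-1}\big[Y(\hat y+t)-Y(\hat y)\big]\sum_{j\in c}\hat\psi_c(U_j),\qquad t=n_0^{-1/10}.$$

This is consistent, because it differs from the corresponding difference quotient of $\eta_c$ by $\tilde O_P(n_0^{-1/5}/t)$. Substitute the estimates into $\xi$ and truncate the result to $[-J,J]$. By the proof of Theorem 1, the resulting function $\hat\xi$ satisfies $E[(\hat\xi-\xi)^2]=o_P(1)$.

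On the second pilot sample, regress $\hat\xi$ on $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_J)$ by least squares subject to $|\beta|_1\le J$, replacing the constants in each $\zeta_i$ by their sample versions. The criterion is a quadratic in $\beta$ with $O(J^2)$ coefficients, each an average of variables bounded by $C(J+T)^2$. It therefore differs from $E[(\hat\xi-\beta\cdot\boldsymbol\zeta)^2]$ by $\tilde O_P(n_0^{-1/2})$, uniformly in $\beta$.

It follows that the minimizer $\hat\beta$ satisfies $E[(\xi-\hat\beta\cdot\boldsymbol\zeta)^2]\to E[(\Pi\xi)^2]$ in probability. By orthogonality,

$$E\big[(\hat\beta\cdot\boldsymbol\zeta-\xi+\Pi\xi)^2\big]=o_P(1). \tag{15}$$

Compute $\bar V$ and $\hat C_1,\dots,\hat C_J$ from the remaining $n-2n_0$ cycles, and set $\tilde V_n=\bar V-\sum_i\hat\beta_i\hat C_i$. These cycles are independent of $\hat\beta$. Equations (8), (14) and (15) and Chebyshev's inequality give the stated expansion. □

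Assumption 2 entered only through Lemma 2. Without it, we still obtain a criterion that applies to any scale-invariant logic.

**COROLLARY 1:** Suppose that Assumptions 1, 3 and 4 hold and that $V/q\notin\{0,1\}$. If $\mu_c\in\mathcal H_c$ for all $c$, then $\bar V_n$, computed with $\hat\lambda_c=0$, is asymptotically normal at the rate $n^{-1/2}$. Otherwise, no informed estimator has error $O_P(n^{-1/2})$ uniformly over $\mathcal N_\varepsilon$, however small $\varepsilon>0$ is.

PROOF: In the first case, the proofs of Lemma 3 and Theorem 1 apply with $\lambda_c=0$ and $\nu_c=\mu_c$.

In the second case, Eq. (4) fails for some $\mu_c$. It also fails on centered functions, since centering is a single bounded linear constraint. The first term of Eq. (13) is a bounded functional of $\varphi$. Hence $|dV/dt|$ can be made arbitrarily large while $\max_c\|\varphi_c\|$ is held at a small constant. By Eq. (11), the laws of $n$ cycles at $t=0$ and $t=n^{-1/2}$ are then within total variation distance $1/2$, although their sensitivities differ by an arbitrarily large multiple of $n^{-1/2}$. □

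## 5. EXAMPLES

Each variable $\zeta$ in the proof of Eq. (6) has a joint density with $U_j$, so an output cannot equal a reading by accident. A type is therefore exposed exactly when one of its clocks can start at the event that opens a delay and expire at the event that closes it. We check this for three systems, assuming throughout that Assumptions 3 and 4 hold.

### 5.1. A Project Network Example

A project consists of finitely many activities with independent durations. Each activity starts when its last predecessor finishes, and the output is the completion time of the project. A type is exposed only if one of its activities has neither predecessors nor successors. If there is no such activity, Theorems 1 and 3 give efficient estimation at the rate $n^{-1/2}$. The estimator does not need the precedence graph.

### 5.2. A Queueing Example

Consider a stable first-come, first-served single-server queue, with service times as type 1. A cycle begins when a customer finds the system empty.

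The sojourn time of that customer is a single service time, so type 1 is exposed. In the $M/M/1$ example of [2], the traffic intensity is $\rho=0.8$ and $\alpha=0.9$. Here $V/q=1/(1-\rho)$. Dividing $1-\rho$ times the service density by the sojourn density at $q$ gives $\pi_1$. Thus

$$w_1=-4,\qquad\pi_1=(1-\alpha)^{\rho/(1-\rho)}=10^{-4}.$$

By Theorem 2, the rate $n^{-2/5}$ cannot be improved over $\mathcal N_\varepsilon$. The obstruction comes entirely from customers who did not wait, and they are one in ten thousand of those at the quantile.

A positive waiting time, by contrast, ends when a service clock expires that was started before the customer arrived. No type is exposed, and the rate is $n^{-1/2}$.

### 5.3. A Queueing Network Example

Consider an open network with renewal arrivals that regenerates when an arrival finds it empty. It may have several classes, nonpreemptive priorities, finite buffers with losses, and routing to the shortest queue. These features generally make sample paths discontinuous in the parameters, so the pathwise formula of [1] need not hold.

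Let the outputs be the sojourn times of customers who receive at least two services. The last service of such a customer cannot begin at the moment of arrival. No type is exposed, and Theorem 1(a) gives the rate $n^{-1/2}$ from one logged run, without knowledge of the operating rules.

## 6. CONCLUSIONS

Under Assumptions 1–4, and unless the elasticity is 0 or 1, the optimal rate for a quantile sensitivity is decided by whether a delay can be a single clock reading. If it can, the rate is $n^{-2/5}$, and otherwise it is $n^{-1/2}$. An event log suffices to attain both rates. In the second case, when the clocks are the only source of randomness, it also suffices to attain the optimal variance.

The results concern scale parameters and require every reading to be logged, including those of cancelled clocks. They do not cover structural parameters such as the base-stock level in [2], or steady-state systems without identifiable regenerations. The remainder terms in our bounds decay slowly, and we make no claim about performance in small samples.

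## APPENDIX

PROOF OF LEMMA 3: The function $Y(z)$ is nondecreasing and is continuous in mean square at $y$. Its mean has derivative $-\eta>0$ there. Chebyshev's inequality gives $\hat y-y=O_P(n^{-1/2})$ and, for each fixed $t$,

$$\sqrt n\,\bar Y(y+t/\sqrt n)=\sqrt n\,\bar Y-\eta t+o_P(1).$$

By monotonicity this holds uniformly for bounded $t$, which gives the expansion of $\hat y$. This is the argument of Ghosh [18].

Fix $c$ and omit it from the functions. Call a quantity *negligible* if it is $O(n^{-k})$ for every $k$. The set $\mathcal G=\{\Lambda\le\ell\}$ lies in $[-\ell,\ell]$, and its complement has negligible probability. For large $n$, within distance $3h$ of any point of $\mathcal G$ we have $|\psi|,|\psi'|\le\ell$, and $p$ varies by a factor of at most 2.

The estimated functions are bounded by $\ell$, and $\psi$, $\nu$ and $\nu^*$ have moments of order $\tilde O(1)$. Their norms outside $\mathcal G$ are therefore negligible. So is the effect of truncating $\nu$ at $\ell$.

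*A bound for truncated ratios.* Let $I$ be a bin that meets $\mathcal G$, let $I^+$ be the next bin, and put $P_I=\int_Ip$. Suppose that $|G_j|\le s(T+\ell)1\{U_j\in I\cup I^+\}$ for some $s\ge1$. Let $\hat r$ be the truncated ratio of the sum of the $G_j$ in one part to the number of readings of that part in $I$. Let $r$ be the truncated value of $E_c[G]/P_I$. We claim that

$$P_I\,E[(\hat r-r)^2]=\tilde O(s^2/n). \tag{16}$$

This is immediate if $P_I\le1/n$. Otherwise,

$$E\Big[\Big(\sum_{j\in c}G_j\Big)^2\Big]\le m_cE_c[TG^2]=\tilde O(s^2P_I),$$

and the count per cycle has second moment $\tilde O(P_I)$. The average count falls below half its mean with probability $\tilde O(1/(nP_I))$, and then the error is at most $2\ell$. Off this event, the truncated ratio is a Lipschitz function of the two averages, with constant $C\ell/P_I$. This proves Eq. (16).

*The score.* Take $G=(1_I-1_{I^+})(U)/h$ and $s=1/h$. For every $u\in I$,

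$$\frac{E_c[G]}{P_I}=\frac1{hP_I}\int_I\int_0^h(\psi p)(x+t)\,dt\,dx=\psi(u)+O(\ell^2h).$$

Summing Eq. (16) over the $\tilde O(1/h)$ bins gives $\|\hat\psi-\psi\|^2=\tilde O_P(h^2+1/(nh^3))=\tilde O_P(h^2)$.

*The jump.* With probability tending to one, $\hat y$ lies in the $b$-bin of $y$ or in an adjacent one. For each of these, $P_I$ is of order $b$, and $E_c[N\mid U\in I]=\lambda+O(b)$ by Lemma 2. Equation (16) gives $\hat\lambda-\lambda=\tilde O_P(b+(nb)^{-1/2})=\tilde O_P(b)$.

*The change of level.* Let $D(z)=Y(z)-\lambda1\{U\le z\}$ and $\nu^t(u)=E_c[D(y+t)\mid U=u]$. Apply Eq. (5), with $-t$ in place of $t$, to $D(y+t)\varphi(U-t)$. This gives

$$\nu^t(u+t)=E_c\big[W_{-t}^\circ D(y)\mid U=u\big],$$

where $W_{-t}^\circ$ is $W_{-t}$ without the factor of the tagged clock. Since $|W^\circ_{-t}-1|\le|t|Ae^{|t|A}$ and $p(U+t)/p(U)\le e^{|t|A}$, Jensen's inequality yields $\|\nu^t-\nu(\cdot-t)\|\le C|t|$.

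Write $\|\cdot\|_{\mathcal G}$ for the norm restricted to $\mathcal G$. Then

$$\|\nu(\cdot-t)-\nu\|_{\mathcal G}\le C|t|\,\|\nu'\|\qquad\text{for }|t|\le h. \tag{17}$$

Finally, $\nu^*$ differs from $\nu^{\hat y-y}$ by at most $|\hat\lambda-\lambda|$. Hence $\|\nu^*-\nu\|=\tilde O_P(b)$.

*The regression and its derivative.* Condition on the first part. Averaging over bins with weight $p$ is a contraction in $L^2(p)$. On the bins that meet $\mathcal G$, it changes $\nu$ by at most $Cb\|\nu'\|$ in norm, by Poincaré's inequality. Summing Eq. (16) with $G=Y^*1_I(U)$ therefore gives

$$\|\tilde\nu-\nu\|=\tilde O_P\big(b+(nb)^{-1/2}\big)=\tilde O_P(b).$$

Because $p$ varies by a bounded factor near $\mathcal G$, every $g$ satisfies $\|K_\delta*g\|_{\mathcal G}\le C\|g\|$ and $\|(K_\delta*g)'\|_{\mathcal G}\le C\|g\|/\delta$. With Eq. (17), this gives

$$\|\hat\nu-\nu\|_{\mathcal G}\le C\delta\|\nu'\|+\tilde O_P(b),\qquad\|\hat\nu'-\nu'\|_{\mathcal G}\le\|K_\delta*\nu'-\nu'\|_{\mathcal G}+\tilde O_P(b/\delta).$$

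Here $b/\delta=n^{-1/48}$. The norm $\|K_\delta*\nu'-\nu'\|_{\mathcal G}$ is at most $C\|\nu'\|$. It tends to zero, as one sees by approximating $\nu'$ with continuous functions of compact support. Outside $\mathcal G$, we have $|\hat\nu'|\le C\ell/\delta$, which contributes negligibly, and $\int_{\mathcal G^c}\nu'^2p\to0$. This proves the last two assertions. □

## REFERENCES

[1] L.J. Hong, Estimating quantile sensitivities, Oper Res 57 (2009), 118–130.

[2] G. Liu and L.J. Hong, Kernel estimation of quantile sensitivities, Naval Res Logist 56 (2009), 511–525.

[3] G. Jiang and M.C. Fu, Quantile sensitivity estimation for dependent sequences, J Appl Probab 53 (2016), 715–732.

[4] M.C. Fu, L.J. Hong, and J.-Q. Hu, Conditional Monte Carlo estimation of quantile sensitivities, Management Sci 55 (2009), 2019–2027.

[5] Y. Peng, M.C. Fu, P.W. Glynn, and J.-Q. Hu, On the asymptotic analysis of quantile sensitivity estimation by Monte Carlo simulation, Proceedings of the 2017 Winter Simulation Conference, 2017.

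[6] H. Cao, J.-Q. Hu, and J. Hu, Estimation, sensitivity analysis, and optimization of distortion risk measures via simulation, arXiv:2610.13751, 2026.

[7] M.I. Reiman and A. Weiss, Sensitivity analysis for simulations via likelihood ratios, Oper Res 37 (1989), 830–844.

[8] P.W. Glynn, Likelihood ratio gradient estimation for stochastic systems, Commun ACM 33 (1990), 75–84.

[9] R.Y. Rubinstein, Sensitivity analysis of discrete event systems by the "push out" method, Ann Oper Res 39 (1992), 229–250.

[10] W.K. Newey and T.M. Stoker, Efficiency of weighted average derivative estimators and index models, Econometrica 61 (1993), 1199–1223.

[11] V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins, Double/debiased machine learning for treatment and structural parameters, Econometrics J 21 (2018), C1–C68.

[12] S. Firpo, N.M. Fortin, and T. Lemieux, Unconditional quantile regressions, Econometrica 77 (2009), 953–973.

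[13] R. Kato and Y. Sasaki, Root-$n$ asymptotically normal estimation of unconditional quantile partial effects, arXiv:2612.00350, 2026.

[14] E.W. Frees, Estimating densities of functions of observations, J Amer Statist Assoc 89 (1994), 517–525.

[15] E. Giné and D.M. Mason, On local U-statistic processes and the estimation of densities of functions of several sample variables, Ann Stat 35 (2007), 1105–1145.

[16] A. Schick and W. Wefelmeyer, Uniformly root-$n$ consistent density estimators for weakly dependent invertible linear processes, Ann Stat 35 (2007), 815–843.

[17] A.W. van der Vaart, Asymptotic statistics, Cambridge University Press, Cambridge, 1998.

[18] J.K. Ghosh, A new proof of the Bahadur representation of quantiles and an application, Ann Math Stat 42 (1971), 1957–1961.
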